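# THE NUMBER OF LOCAL MAXIMA OF THE BETHE FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local maxima of the Bethe functional of the ferromagnetic Ising model with constant coupling and no external field on the $n\times n$ toral lattice. Up to the critical coupling of the computation tree the stationary point is unique. We prove that at every larger coupling the number of strict local maxima is $\exp\Theta(n^2)$. That many of them attract belief propagation, miss the global maximum by an amount proportional to the volume, and survive small changes of the couplings and fields. The proof shows that steps on domain walls are pinned by the lattice, either singly or in bound groups. No step uses a computer.

## 1. Introduction

Belief propagation estimates the marginals of a graphical model by iterating local updates. Its fixed points are the stationary points of the Bethe functional [19], and the stable ones are local maxima [4]. The desired estimate is the global maximum. Every other attracting fixed point is a place where the algorithm can stop with a wrong answer.

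For binary models, Watanabe [16] proved that the fixed points are finite in number and bounded that number from above. Many stable fixed points have been observed numerically in random fields [10]. Homogeneous ferromagnets have appeared much simpler. The iteration started from the all-plus state reaches the global maximum [8], and enumeration on a small uniform grid finds at most three fixed points [7].

### 1.1. The question.

Let $T_n=\mathbb Z^2/n\mathbb Z^2$ and $J>0$. On positive, locally consistent pseudo-marginals $b=\{(b_i),(b_{ij})\}$ the Bethe functional is
$$H_n(b)=\sum_{\{i,j\}}\Big(J\sum_{s,s'=\pm1}ss'\,b_{ij}(s,s')+\operatorname{Ent}(b_{ij})\Big)-3\sum_i\operatorname{Ent}(b_i).$$
For $\tanh J\le 1/3$ there is no phase transition on the computation tree, and $H_n$ has one stationary point [13, 14].

For $\tanh J>1/3$, Siudem and Świątek [13] constructed non-constant stationary points that are constant on diagonals. They found numerically that one of these, with $J=0.5$ and $n=100$, is a local maximum. They asked whether non-constant stable equilibria exist arbitrarily close to the critical coupling.

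### 1.2. The number of maxima above the critical coupling.

We answer this question and determine the order of growth of the number of maxima.

**Theorem 1.1.** *For every $J$ with $\tanh J>1/3$ there are $c>0$ and $n(J)$ such that, for all $n\ge n(J)$, the number $\mathcal N_n$ of strict local maxima of $H_n$ satisfies*
$$e^{cn^2}\le \mathcal N_n\le 7^{4n^2}.$$

Points constant on rows or on diagonals account for at most $e^{O(n)}$ maxima. The order $n^2$ is not visible at zero temperature either: if every spin agrees with a strict majority of its neighbors, the configuration consists of straight stripes. For bistable lattice equations, large families of stable states are classically obtained by perturbing uncoupled sites [5, 6]. Here there is no such limit, and near the critical coupling the equations approach a continuum model.

### 1.3. Stability.

**Theorem 1.2.** *After decreasing $c$, one can choose $e^{cn^2}$ of these maxima so that:*

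1. *each is an asymptotically stable fixed point of belief propagation;*
2. *the means of any two differ by at least $c$ at some site;*
3. *at each of them $H_n\le\max H_n-cn^2$.*

*If every coupling is changed by at most $c$ and external fields of size at most $c$ are added, there are still $e^{cn^2}$ strict local maxima with properties 1 and 2.*

### 1.4. Consequences and open questions.

By periodic extension, the translation action on the fixed points of belief propagation on $\mathbb Z^2$ has positive topological entropy at every supercritical coupling. There are also infinitely many attracting fixed points that are not translates of each other. This is the analogue of the Newhouse phenomenon proposed in [13].

The proof gives no explicit value of $c$. Our maxima are built from horizontal walls, so we do not verify the particular diagonal example of [13]. We also leave open how often a random initialization is trapped.

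### 1.5. Outline of the argument.

Section 2 sets up the tools. Section 3 constructs a horizontal interface with two stable states of equal energy. Section 4 produces a pinned step between two such states. Section 5 uses pairs of pinned steps to store one bit in each block of the torus. The appendices contain the longer calculations.

The main difficulty is that a step might slide freely along its wall, and we do not exclude this. Instead we show that the far field of a sliding step must change shape, because a sequence on $\mathbb Z$ cannot be translated rigidly by half a unit. Steps on walls at distance $L$ feel this change at a relative order polynomial in $1/L$, while all errors are exponentially small. A suitable group of steps is therefore pinned.

Several tools are borrowed.

- Minimal connections come from Aubry–Mather theory in the form of Bangert [1].
- The gluing is a Lyapunov–Schmidt reduction of the kind used for multi-pulse solutions [11].
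- Proposition 3.1 is an analogue, for a two-valued map, of Ushiki's theorem [15]. Its proof combines singularity counting as in [3], a height inequality modeled on [12], and the Brownian form of Nevanlinna theory [2].
- The link between local maximality and stability in attractive models is studied in [17].

## 2. The functional in terms of the means

Fix $J$ with $\tanh J>1/3$. The letters $c,C,\delta$ denote positive constants that depend only on objects already fixed.

### 2.1. Elimination of the pairwise components.

Let $I(m,m')$ be the Legendre transform of $\log\sum_{s,s'}e^{Jss'+hs+h's'}$ in $(h,h')$, and let $\iota(m)$ be that of $\log 2\cosh h$. As in [13, 18], maximize $H_n$ over the $b_{ij}$ with the means $m_i$ fixed. Up to a constant the result is $-E(m)$, where
$$E(m)=\sum_{\{i,j\}}W(m_i,m_j),\qquad W(m,m')=I(m,m')-\tfrac34\big(\iota(m)+\iota(m')\big)-\text{const}.$$
We normalize so that $\min W=0$. By strict concavity in the $b_{ij}$, strict local maxima of $H_n$ correspond to strict local minima of $E$.

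Write $R(m)_i=\sum_{j\sim i}W_1(m_i,m_j)$ for the gradient of $E$ and $\mathcal H_m$ for its Hessian. Both make sense on $\mathbb Z^2$. A configuration is *stationary* if $R=0$.

Put $g(h)=\operatorname{artanh}(\tanh J\tanh h)$. Belief propagation is the increasing map
$$\mathcal B(h)_{j\to k}=\sum_{i\sim j,\ i\ne k}g(h_{i\to j}).$$
The fields $h_{j\to k}(m)=I_1(m_j,m_k)$ satisfy $\operatorname{artanh}m_j=h_{j\to k}+g(h_{k\to j})$. Hence
$$\mathcal B(h(m))_{j\to k}=h_{j\to k}(m)-R(m)_j. \tag{1}$$
The map $m\mapsto h(m)$ is a homeomorphism from stationary configurations onto fixed points of $\mathcal B$.

**Lemma 2.1.** *The function $W$ is analytic, symmetric and even, and $W_{12}<0$. It vanishes only at two points $\pm(m_*,m_*)$, where $c_1:=W_{11}>c_0:=-W_{12}$. Every stationary configuration has $|m_i|\le m_*$.*

*Proof.* The Hessian of $I$ is the inverse covariance matrix of two positively correlated spins, so $W_{12}<0$. On compact sets this gives
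$$W(m,m')-\tfrac12W(m,m)-\tfrac12W(m',m')\ge c(m-m')^2. \tag{2}$$
On the diagonal, $\frac{d}{dm}W(m,m)=\frac12(h-3g(h))$, where $\operatorname{artanh}m=h+g(h)$. The function $g$ is odd, bounded and strictly concave on $h>0$, and $3g'(0)>1$. So $h=3g(h)$ has a unique positive root $h_*$, and $3g'(h_*)<1$. This gives the claims about $W$. At a fixed point, $\sup|h|\le3g(\sup|h|)$, so $|h|\le h_*$ and $|m|\le m_*$. ∎

Sites of $\mathbb Z^2$ are written $(\alpha,x)$, where $\alpha$ is the height, and $u_\alpha$ is the row of $u$ at height $\alpha$. We use the symmetries
$$\check u(\alpha,x)=u(-\alpha,x),\qquad Su=-\check u.$$

A *profile* is a configuration $U=(U_\alpha)$ independent of $x$. Its energy per column is
$$E_1(U)=\sum_\alpha\big[W(U_\alpha,U_{\alpha+1})+W(U_\alpha,U_\alpha)\big].$$
A *wall* is a stationary profile with $U_\alpha\to\pm m_*$ as $\alpha\to\pm\infty$. It need not be monotone. Everything in this section also applies to profiles, with each row counted as one site.

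### 2.2. Monotonicity and coercivity.

The inequality $W_{12}<0$ has three standard consequences.

- If $u_i\ge v_i$, then $R(u\vee v)_i\le R(u)_i$. The dual statement holds for $u\wedge v$.
- Two stationary configurations $u\le v$ are equal or satisfy $u<v$ everywhere.
- Edge by edge, $E(u\vee v)+E(u\wedge v)\le E(u)+E(v)$.

All configurations below take values in a fixed compact subinterval of $(-1,1)$. Call $u$ *coercive off $Z$* if $\langle\phi,\mathcal H_u\phi\rangle\ge c\|\phi\|_2^2$ for all $\phi$ vanishing on the set of sites $Z$. Call it *coercive* if this holds with $Z=\emptyset$. The constants $\pm m_*$ are coercive. A profile that is coercive on the line is also coercive in the plane.

**Lemma 2.2.** *Let $u$ be coercive off $Z$. There are $\eta,C$, depending only on the constant of coercivity, with the following properties.*

*(a) Let data $f$ off $Z$ and $\phi$ on $Z$ be uniformly within $\varepsilon\le\eta/C$ of $R(u)$ and $u$, respectively. There is exactly one $v$ with $\|v-u\|_\infty\le\eta$, $R(v)=f$ off $Z$, and $v=\phi$ on $Z$. It is coercive off $Z$, satisfies $\|v-u\|_\infty\le C\varepsilon$, and is analytic in the data, which may be complex. If the data vary at one site only, the change of $v$ is analytic in an exponentially weighted norm.*

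*(b) Suppose $Z=\emptyset$ and $v,v'$ are within $\eta$ of $u$. If $R(v)\le R(v')-\varepsilon$ with $\varepsilon\ge0$, then $v\le v'-\varepsilon/C$.*

*(c) If $Z$ is finite and $\mathcal H_u\ge0$, then $u$ is coercive off any single site.*

*Proof.* Off $Z$ write $\mathcal H_u=C-B$, where $B$ has non-negative entries and $\|B\|_2\le C-c$. By the Neumann series, the inverse has non-negative, exponentially decaying entries. The implicit function theorem gives (a). The same argument for the Hessian averaged between $v$ and $v'$ gives (b).

In (c) the essential spectrum is positive. Failure of coercivity would therefore give $\phi\ne0$ in $\ell^2$, vanishing at one site, with $\langle\phi,\mathcal H_u\phi\rangle=0$. Then $\mathcal H_u|\phi|=0$, so the zero spreads to all sites, a contradiction. ∎

Coercivity is a local property. Suppose that on every box of a large fixed size $u$ is uniformly close to a configuration coercive off $Z$ with constant $c$. Then $u$ is coercive off $Z$ with constant $c/2$, as one sees by inserting a slowly varying partition of unity $\sum\chi_l^2=1$ into the quadratic form.

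If $u$ is stationary and coercive off a single site, we call that site the *pin*. Let $u^t$ be the configuration obtained by raising the pin by $t$ and solving $R=0$ elsewhere. Positivity of the inverse gives $\partial_tu^t>0$.

### 2.3. Minimal connections.

We minimize $\sum_{l\in\mathbb Z}e(\xi_l,\xi_{l+1})$ over sequences in an order interval that tend to its lower end at $-\infty$ and to its upper end at $+\infty$. There are two settings.

**(W)** The interval is $[-m_*,m_*]$ and $e(m,m')=W(m,m')+W(m,m)$. Minimizers are called *minimal walls*.

**(K)** The interval is $[U^0,U^1]$, where $U^0<U^1$ are coercive walls and are the only minimizers of $E_1$ in this interval. A sequence lists the columns of a configuration. We define $e(U,U')$ as $\frac12E_1(U)+\frac12E_1(U')-E_1(U^0)$ plus the sum over $\alpha$ of the left side of (2) at $(U_\alpha,U'_\alpha)$. Minimizers are called *minimal kinks*.

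Walls converge to their limits exponentially. So in both settings the interval is compact in the uniform norm and $e$ is continuous. Moreover $e\ge0$, and $e$ vanishes only when both arguments equal the same end of the interval. The gradient of the sum is $R$.

**Lemma 2.3.** *In both settings minimizers exist, are stationary, lie strictly between the ends, and are strictly totally ordered. Those lying between two given minimizers form a compact set.*

*Each minimizer $u$ is coercive off the origin. For small $t$, the configuration $u^t$ is admissible. Its energy $V(t)$ is analytic, has a minimum at $0$, and $V'(t)$ is the value of $R(u^t)$ at the pin.*

*Proof.* Fix small disjoint neighborhoods of the ends. Along a minimizing sequence, the number of indices $l$ for which $\xi_l,\xi_{l+1}$ are not in the same neighborhood is bounded. After passing to a subsequence, these indices form clusters of bounded size whose mutual distances diverge. Some cluster has the lower neighborhood on its left and the upper one on its right. Center the sequences there. By Fatou's lemma, a pointwise limit is an admissible minimizer.

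Where a minimizer touches the lower end, minimality gives $R\ge0$. Monotonicity gives $R\le0$, with equality only if all neighbors touch as well. The minimizer would then equal the lower end, which is impossible. The upper end is treated in the same way. Thus $R(u)=0$ and $\mathcal H_u\ge0$.

The maximum and the minimum of two minimizers are again minimizers, hence stationary. This gives the ordering. Compactness follows from Fatou's lemma.

By locality, $u$ is coercive off a finite set, so Lemma 2.2(c) applies. The maximum of $u^t$ and the upper end has $R\le0$ and is uniformly close to that end. By Lemma 2.2(b), $u^t$ lies below the upper end. Likewise it lies above the lower end. The claims about $V$ now follow from Lemma 2.2(a). ∎

### 2.4. Layers and their interaction.

Define $\kappa(k)>0$ by
$$\cosh\kappa(k)=2c_1/c_0-\cos k,$$
and put $\mu=e^{\kappa(0)}>1$. Let $P$ be the convolution on $\mathbb Z$ with symbol $e^{-\kappa}$. Then $(P^\alpha f)_{\alpha\ge0}$ is the bounded solution of the equation linearized at $m_*$ with boundary row $f$. So $P$ has a non-negative kernel of mass $1/\mu$.

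A *layer* is a configuration that converges uniformly to values in $\{\pm m_*\}$ as $\alpha\to\pm\infty$, and that is stationary and coercive off at most one pin, located in row $0$. Let $\ell^1_\delta$ denote $\ell^1(\mathbb Z)$ with weight $e^{\delta|x|}$.

**Lemma 2.4.** *Suppose a layer $u$ tends to $\sigma m_*$ as $\alpha\to+\infty$, where $\sigma=\pm1$. Then the upper amplitude*
$$a^+(u)=\lim_{\alpha\to\infty}P^{-\alpha}(m_*-\sigma u_\alpha)$$
*exists in $\ell^\infty(\mathbb Z)$, with error $O(e^{-\delta\alpha})$.*

*For a layer with a pin, $a^+(u^t)-a^+(u)$ is analytic in $\ell^1_\delta$. The $t$-derivatives converge in $\ell^1_\delta$ with error $O(e^{-\delta\alpha})$, and $\sigma\sum_x\partial_ta^+(u^t)<0$.*

*For stationary profiles $U<U'$ tending to $m_*$ at $+\infty$, the amplitudes exist and $a^+(U)>a^+(U')$.*

The lower amplitude is $a^-(u)=a^+(\check u)$.

Consider layers $u^1,\dots,u^r$ such that the upper limit $\ell_j$ of $u^j$ is the lower limit of $u^{j+1}$. Their *superposition* at distance $L$ is
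$$\bar u_\alpha=\sum_ju^j_{\alpha-jL}-\sum_{j<r}\ell_j.$$
Put $\beta=2c_0\sinh\kappa(0)$, and let $Q_L$ be the convolution with symbol
$$\widehat Q_L(k)=\frac{\sinh\kappa(k)}{\sinh\kappa(0)}\,e^{-L(\kappa(k)-\kappa(0))}.$$

**Lemma 2.5.** *For large $L$ there is a configuration $u=\bar u+O(\mu^{-L})$, unique in a fixed neighborhood of $\bar u$, that agrees with each layer at its pin and is stationary elsewhere. It is coercive off the pins, uniformly in $L$. At the pin of $u^j$,*
$$R(u)=R(u^j)-\beta\mu^{-L}\Big[\langle\partial_ta^+(u^j),Q_La^-(u^{j+1})\rangle+\langle\partial_ta^-(u^j),Q_La^+(u^{j-1})\rangle+O(e^{-\delta L})\Big]. \tag{3}$$
*Terms with a missing neighbor are omitted. The estimates are uniform over compact ranges of pin values, small complex changes of those values, and horizontal translations of the layers.*

*If the layers are profiles and their residuals $R(u^j)$ tend to $0$ as $L\to\infty$, then*
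$$E_1(u)=\sum_jE_1(u^j)-\beta\mu^{-L}\sum_{j<r}a^+(u^j)a^-(u^{j+1})+o(\mu^{-L}). \tag{4}$$

We call $u$ the *stack* of the layers, listed from bottom to top. When $r$ is odd we put the middle layer at height $0$. Both lemmas are proved in Appendix B.

## 3. Stationary points constant on rows

The only place where we need the exact form of the Bethe equations is the following statement, proved in Appendix A.

**Proposition 3.1.** *Every wall is isolated among walls in the uniform norm.*

An isolated minimizer may still be degenerate. We remove this possibility by passing to three walls.

**Proposition 3.2.** *There are coercive walls $U^0<U^1=SU^0$ that are the only minimizers of $E_1$ on $[U^0,U^1]$.*

*Proof.* **Choice of the walls.** By Lemma 2.3 and Proposition 3.1, the set $\mathcal M$ of minimal walls consists of finitely many translation classes. For each minimal wall, $V$ has a strict minimum at $0$. Call the wall degenerate if $V''(0)=0$.

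Amplitudes of walls are positive. A unit translation multiplies one of them by $\mu$ and the other by $1/\mu$. Hence $A=a^++a^-$ tends to infinity at both ends of the ordered set $\mathcal M$. Also, $S$ reverses the order of $\mathcal M$ and preserves $A$.

For a degenerate wall $\Omega$, the derivative $\partial_t\Omega^t$ at $t=0$ spans the decaying solutions of the linearized equation. So translation multiplies $\partial_ta^+/\partial_ta^-$ by $\mu^{\pm2}$, and $\partial_tA=0$ holds for only finitely many degenerate walls. We can therefore choose $\Omega\in\mathcal M$ with $\Omega<S\Omega$ such that:

- $A(\Omega')<A(\Omega)$ for every $\Omega'\in\mathcal M$ strictly between $\Omega$ and $S\Omega$;
- $\Omega$ is non-degenerate or has $\partial_tA\neq0$.

Fix any $\Omega_0\in\mathcal M$. For $\Omega'\in\mathcal M$, let $\bar u(\Omega')$ be the superposition of $\Omega_0,\check\Omega',S\Omega_0$. For these layers the interaction sum in (4) equals $a^+(\Omega_0)A(\Omega')$.

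**Non-degeneracy.** Take $\Omega'=\Omega$, and let $e_L(t_1,t_2,t_3)$ be the energy of the stack with its pins raised by $t_j$, for $t$ in a small cube. Then $\partial_je_L$ is the residual at the $j$-th pin. By (3) and Cauchy's estimates,
$$D^2e_L=\operatorname{diag}\big(V_j''(t_j)\big)+O(\mu^{-L}).$$
Critical points of $e_L$ tend to $0$ as $L\to\infty$.

If the $j$-th wall is degenerate, the bracket in (3) has a non-zero limit. At a critical point we then have $|V_j'(t_j)|\ge c\mu^{-L}$. Since $V_j$ is analytic with a strict minimum, $V_j''(t)/|V_j'(t)|\to+\infty$ as $t\to0$. So $\mu^LV_j''(t_j)\to+\infty$ for every $j$. Thus, for large $L$, every critical point is a non-degenerate minimum and its stack is coercive.

**Ordering.** Let $\mathcal U$ be a small uniform ball about $\bar u(\Omega)$, with radius independent of $L$. Near $\bar u(\Omega)$ the energy is strictly convex in the unpinned variables. The minimizers of $E_1$ on $\mathcal U$ are therefore the stacks that minimize $e_L$. They are finitely many, coercive, and within $o(1)$ of $\bar u(\Omega)$.

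Let $U^0$ be a maximal one. Then $U^1=SU^0$ minimizes $E_1$ on $S\mathcal U$, which is the ball about $\bar u(S\Omega)\ge\bar u(\Omega)$. We have $U^0\wedge U^1\in\mathcal U$ and $U^0\vee U^1\in S\mathcal U$. Hence $U^0\wedge U^1$ is a minimizer, so it is stationary. It agrees with $U^0$ at height $0$, and therefore everywhere. Thus $U^0<U^1$.

**No other minimizers.** Suppose that for arbitrarily large $L$ some $U\ne U^0,U^1$ minimizes $E_1$ on $[U^0,U^1]$. It is stationary, as in Lemma 2.3. Along a subsequence, $U$ converges pointwise to some $\check\Omega'$ with $\Omega\le\Omega'\le S\Omega$. Since $E_1(U)\le3E_1(\Omega)+o(1)$, Fatou's lemma gives $\Omega'\in\mathcal M$.

The bounds $U^0\le U\le U^1$ force $U-\bar u(\Omega')\to0$ uniformly. So $U$ is a stack whose pin displacements tend to $0$. Now (4) and $E_1(U)\le e_L(0)$ give $A(\Omega')\ge A(\Omega)$. By symmetry we may assume $\Omega'=\Omega$. Then $U\ge U^0$ is a minimizer in $\mathcal U$, contradicting maximality. ∎

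Fix these walls and put
$$a_0=a^+(U^0)=a^-(U^1),\qquad a_1=a^+(U^1)=a^-(U^0),\qquad\Delta=a_0-a_1>0.$$

**Lemma 3.3.** *There are coercive stationary profiles $\Pi$, tending to $m_*$ at both ends, whose amplitude $\gamma=a^+(\Pi)$ is smaller than $a_0$ and arbitrarily close to it.*

*Proof.* Let $\Pi$ be the stack of $\check U^0,U^0$ at a large distance, with $U^0$ at height $0$. The superposition is at least $U^0$. So $\Pi\wedge U^0$ is uniformly close to $U^0$, and it has $R\ge0$. Lemma 2.2(b) gives $\Pi\ge U^0$, hence $\Pi>U^0$ and $\gamma<a_0$. On $\alpha\ge0$ we have $\Pi\to U^0$ uniformly as the distance grows, so $\gamma\to a_0$. ∎

## 4. Pinned steps

**Definition 4.1.** A *pinned step* consists of a configuration $u$, a finite set $Z$, and two distinct coercive stationary profiles $\Theta^0$ and $\Theta^1=S\Theta^0$ with limits in $\{\pm m_*\}$, such that:

1. $u-\Theta^0\to0$ at infinity in the half-plane $x\le0$, and $u-\Theta^1\to0$ at infinity in $x\ge0$;
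2. $u\le\Theta^1$;
3. $u$ is stationary and coercive off $Z$, and $R(u)<0$ on $Z$.

**Proposition 4.2.** *A pinned step exists.*

The proof occupies this section. Consider the minimal kinks between $U^0$ and $U^1$. If $V$ is non-constant for one of them, say $K$, then $V'(t)<0$ for small $t<0$, and $K^t$ is a pinned step. We therefore assume that $V$ is constant for every minimal kink.

### 4.1. The far field of a sliding kink.

Now every $K^t$ is again a minimal kink. By Lemma 2.3, the values of minimal kinks at the origin form an open and closed subset of $(U^0_0,U^1_0)$. So the minimal kinks form one analytic curve, invariant under horizontal translation.

For $K$ on this curve put
$$f^+=\frac{a_0-a^+(K)}{\Delta},\qquad f^-=\frac{a^-(K)-a_1}{\Delta},\qquad\rho^\pm(x)=f^\pm(x)-f^\pm(x-1).$$
Since $K$ and its translate lie on the same curve, Lemma 2.4 gives $\rho^\pm\in\ell^1_\delta$. Letting $x\to\pm\infty$ in the asymptotics of that lemma shows that $f^\pm$ tends to $0$ on the left and to $1$ on the right. So $\rho^\pm$ has total mass $1$.

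Let $X^\pm=\sum_xx\rho^\pm(x)$. By Lemma 2.4, $\partial_tX^+=-\sum_x\partial_tf^+<0$. Translation to the right increases $X^\pm$ by $1$. We can therefore use $s=X^+\in\mathbb R$ as the parameter, and from now on we write $K^s,f_s^\pm,\rho^\pm_s$. We pin $K^s$ at $(0,\lfloor s\rfloor)$. The $s$-derivative of its pin value lies between two negative constants.

The central moments
$$\nu_j^\pm(s)=\sum_x(x-X^\pm(s))^j\rho_s^\pm(x)$$
are $1$-periodic in $s$.

**Lemma 4.3.** *For some $j\ge2$ the function $\nu_j^+$ is not constant.*

*Proof.* The function $k\mapsto\sum_x\rho_s^+(x)e^{ik(x-s)}$ is real-analytic. If all the moments were constant, it would be independent of $s$. But its value at $k=2\pi$ is $e^{-2\pi is}$. ∎

### 4.2. The reduced energy.

For real $y$ define
$$G_L(y)=\frac1{4\pi}\int_{-\pi}^\pi\frac{1-\widehat Q_L(k)\cos ky}{1-\cos k}\,dk,\qquad D^\pm(s,s')=\sum_{y,y'\in\mathbb Z}\rho_s^\pm(y)\rho_{s'}^\pm(y')G_L(y-y').$$
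For integer $y$ we have $G_L(y)=\frac12\sum_zQ_L(z)|y-z|$. Summation by parts then gives
$$\partial_sD^\pm=\langle\partial_sf_s^\pm,\tfrac12-Q_Lf_{s'}^\pm\rangle.$$
With $\bar a=(a_0+a_1)/2$, it follows that
$$\begin{aligned}-\langle\partial_sa^\pm(K^s),Q_La^\pm(K^{s'})\rangle&=\partial_s\big[\Delta^2D^\pm(s,s')\mp\Delta\bar aX^\pm(s)\big],\\-\langle\partial_sa^\pm(K^s),\gamma\rangle&=\mp\Delta\gamma\,\partial_sX^\pm(s).\end{aligned} \tag{5}$$

We now construct a stack whose residual is negative at every pin.

**Case 1: $X^--X^+$ is not constant.** This function is periodic, so its derivative is positive at some $s$. Take the stack of
$$-\Pi,\quad K^s,\quad\check\Pi.$$
By (3) and (5), the residual at the pin is a negative multiple of $\Delta\gamma\,\partial_s(X^--X^+)+O(e^{-\delta L})$. It is negative for large $L$.

**Case 2: $X^--X^+$ is constant.** Take the stack of
$$\Pi,\quad\check K^{s_-},\quad K^s,\quad\check K^{s_+},\quad S\Pi.$$
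Put $\tau=(\gamma-\bar a)/\Delta$ and
$$F_L(s_-,s,s_+)=D^+(s,s_+)+D^-(s_-,s)+\tau(s_+-s_-).$$
By (3) and (5), the residual at each of the three pins is a negative multiple of $\partial F_L+O(e^{-\delta L})$, where $\partial$ is the derivative in the corresponding variable. By Lemma 3.3, we can take $\tau<1/2$ as close to $1/2$ as we wish.

Let $j\ge2$ be the least index for which $\nu_j^+$ or $\nu_j^-$ is non-constant. The next lemma is proved in Appendix C.

**Lemma 4.4.** *Let $\tau<1/2$ be close enough to $1/2$. For arbitrarily large $L$ there is a point at which all three partial derivatives of $F_L$ are at least $cL^{-(j-1)/2}$.*

This bound dominates $e^{-\delta L}$, so all three residuals are negative at that point.

### 4.3. End of the proof of Proposition 4.2.

In either case let $u$ be the stack just found and $Z$ its set of pins. Let $\Theta^i$ be the stack in which every kink is replaced by $U^i$. These two profiles are distinct, and they are coercive uniformly in $L$. By uniqueness, $S\Theta^0=\Theta^1$.

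Every limit of translates of $u$ to infinity is stationary. It is within $O(\mu^{-L})$ of the corresponding translate of $\Theta^i$, or of $\pm m_*$, and so equals it by uniqueness. This gives condition 1 of Definition 4.1. Since $K^s\le U^1$, the configuration $u\vee\Theta^1$ is within $O(\mu^{-L})$ of $\Theta^1$. It has $R\le0$, so Lemma 2.2(b) gives condition 2. Condition 3 holds by construction. ∎

## 5. Construction of the local maxima

### 5.1. Two pairs of barriers.

Fix a pinned step. For small $\varepsilon$ of either sign, let $\Theta^i_\varepsilon$ be the solution of $R=-\varepsilon$ near $\Theta^i$. Now fix a small $\varepsilon>0$. Let $v$ be the configuration near $u$ with $v=u$ on $Z$ and $R(v)=-\varepsilon$ off $Z$. Then $R(v)\le-\varepsilon$ everywhere.

As in Section 4.3, $v$ is asymptotic to $\Theta^0_\varepsilon$ on the left and to $\Theta^1_\varepsilon$ on the right, and $v\le\Theta^1_\varepsilon$. Lemma 2.2(b) also gives $\Theta^i_{-\varepsilon}\ge\Theta^i_\varepsilon+c\varepsilon$.

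Put $\hat v(\alpha,x)=-v(-\alpha,-x)$. It satisfies $R(\hat v)\ge\varepsilon$ and $\hat v\ge\Theta^0_{-\varepsilon}$. It is asymptotic to $\Theta^0_{-\varepsilon}$ on the left and to $\Theta^1_{-\varepsilon}$ on the right. For a large integer $d$,
$$v(\alpha,x)<\hat v(\alpha,x+d)\quad\text{everywhere}.$$
Indeed, for $x\le-d/2$ the left side is close to $\Theta^0_\varepsilon$, and for $x>-d/2$ the right side is close to $\Theta^1_{-\varepsilon}$.

For large $N$ we now have two ordered pairs:
$$\big(\Theta^0_\varepsilon,\ \Theta^0_{-\varepsilon}\big)\qquad\text{and}\qquad\big(v(\alpha,N-|x|),\ \hat v(\alpha,N+d-|x|)\big).$$
In each pair the lower member has $R\le-\varepsilon/2$ and the upper member has $R\ge\varepsilon/2$. The second pair is asymptotic to the first at infinity. At some site of the column $x=0$, the lower member of the second pair exceeds the upper member of the first, because $\Theta^0<\Theta^1$ and $\varepsilon$ is small.

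### 5.2. The lower bound.

Choose $N'$ large. For all large $n$, divide $T_n$ into an even number of horizontal bands, and divide each band into rectangles, with all sides between $N'$ and $2N'$. At the center of each rectangle place either of the two pairs. In alternate bands reflect the pairs by $\alpha\mapsto-\alpha$.

The patterns agree across the sides of the rectangles up to errors that tend to $0$ as $N'\to\infty$. We obtain configurations $\underline m<\overline m$ on $T_n$ with
$$R(\underline m)\le-\varepsilon/4,\qquad R(\overline m)\ge\varepsilon/4. \tag{6}$$
There are at least $2^{(n/2N')^2}$ such boxes $[\underline m,\overline m]$. Any two are at uniform distance at least $c$.

Minimize $E$ over one box. By (6) and monotonicity, no minimizer touches the boundary. Choose a minimizer $m$ whose value at the origin is largest. By Lemma 2.2(c), it is coercive off the origin. The analytic function $V(t)=E(m^t)$ cannot be constant, by the choice of $m$. So $V$ has a strict minimum at $0$. Hence $m$ is a strict local minimum of $E$ and an isolated stationary point. This proves the lower bound in Theorem 1.1 and property 2 of Theorem 1.2.

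The limits of $\Theta^0$ at $\pm\infty$ have opposite signs. So $m$ changes sign in every column of every band, and an edge with a sign change has $W\ge c$. Thus $E(m)\ge cn^2$, which is property 3.

### 5.3. Attraction.

Let $\psi=\partial_tm^t>0$ and $\dot h=\partial_th(m^t)$, both at $t=0$. Differentiating (1) gives
$$\dot h_{j\to k}\ge\sum_{i\sim j,\ i\ne k}g'(h_{i\to j})\,\dot h_{i\to j}.$$
So $\dot h_{j\to k}\le0$ implies $\dot h_{i\to j}\le0$ for some $i$.

On the other hand, $(\dot h_{j\to k},\dot h_{k\to j})$ is the inverse covariance matrix of the edge applied to $(\psi_j,\psi_k)$. So $\dot h_{j\to k}\le0$ also implies
$$\psi_j/\sqrt{1-m_j^2}<\psi_k/\sqrt{1-m_k^2}.$$
Together these would give an infinite strictly decreasing sequence on a finite graph. Hence $\dot h>0$.

For small $t>0$, the order interval $[h(m^{-t}),h(m^t)]$ is therefore a neighborhood of $h(m)$. It contains no other fixed point. Since $V'(-t)<0<V'(t)$, formula (1) shows that $\mathcal B$ maps this interval into itself. The iterates of its two ends converge monotonically to $h(m)$. This proves property 1. By monotonicity, the same conclusion holds for the periodic extension to $\mathbb Z^2$.

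A small change of the couplings and fields preserves the strict signs in (6). The arguments for strictness and attraction use only analyticity, positive couplings and (1), which remains true when the fields are included in $\mathcal B$. This completes the proof of Theorem 1.2.

### 5.4. The upper bound.

An analytic function is locally constant on its critical set. So every strict local maximum is an isolated stationary point. In the variables $e^{2g(h_{i\to j})}$, the fixed-point equations are polynomials of degree $4$ in $4n^2$ unknowns. By Milnor's theorem [9], a real algebraic set in $\mathbb R^l$ defined by equations of degree at most $4$ has at most $4\cdot7^{l-1}$ components. This completes the proof of Theorem 1.1. ∎

## Appendix A. Proof of Proposition 3.1

Put $\lambda=e^{2J}$ and
$$M(z)=\frac{\lambda z+1}{z+\lambda},\qquad\Phi(w)=wM^{-1}(w)=\frac{w(\lambda w-1)}{\lambda-w}.$$
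For a profile, let $p_\alpha,q_\alpha,w_\alpha$ be the messages $e^{2g(h)}$ entering row $\alpha$ from below, from above and from the side. Stationary profiles correspond to positive solutions of
$$p_{\alpha+1}=M(p_\alpha w_\alpha^2),\qquad q_{\alpha-1}=M(q_\alpha w_\alpha^2),\qquad p_\alpha q_\alpha w_\alpha^2=\Phi(w_\alpha), \tag{7}$$
with $\Phi(w_\alpha)=(1+U_\alpha)/(1-U_\alpha)$.

The triple $\mathbf x_\alpha=(p_\alpha,q_\alpha,w_\alpha)$ determines $\mathbf x_{\alpha+1}$ up to the choice of a root of
$$\Phi(w_{\alpha+1})=p_{\alpha+1}M^{-1}(q_\alpha).$$
Since $\Phi$ maps $(1/\lambda,\lambda)$ diffeomorphically onto $(0,\infty)$, this two-valued map is locally biholomorphic along positive solutions.

The equation $\Phi(w)=-1$ reads $\lambda w^2-2w+\lambda=0$. Each of its two roots $\varpi$ is non-real and satisfies
$$|\varpi|=1,\qquad\varpi^2\ne-1,\qquad\varpi\Phi'(\varpi)/\Phi(\varpi)=2. \tag{8}$$

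### A.1. Singularities persist.

**Lemma A.1.** *Let non-zero meromorphic germs solve (7) on an interval of indices containing $0$, and suppose $l=|\operatorname{ord}w_0|>0$. Then the following holds in at least one of the directions $\alpha>0$, $\alpha<0$. Every $w_\alpha$ has order $0$, and of any two consecutive indices at least one has $\operatorname{ord}(\Phi(w_\alpha)+1)\ge l/2$.*

*Proof.* System (7) is invariant under inverting all messages, so we may assume $\operatorname{ord}w_0=l$. Then $\operatorname{ord}p_0+\operatorname{ord}q_0=-l$. After a reflection of $\alpha$ we may assume $e:=-\operatorname{ord}q_0\ge l/2$.

Put $r_\alpha=-1/(q_\alpha w_\alpha^2)$. Then
$$p_{\alpha+1}=M(w_\alpha^2p_\alpha),\qquad r_{\alpha+1}=M(w_\alpha^2r_\alpha),\qquad\Phi(w_\alpha)=-p_\alpha/r_\alpha.$$
We claim that for each $\alpha\ge1$ there are a constant $\zeta_\alpha$ with $|\zeta_\alpha|<1$ and an integer $k_\alpha$ such that
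$$\operatorname{ord}(p_\alpha-r_\alpha)=e,\qquad\frac{p_\alpha-\zeta_\alpha}{p_\alpha-r_\alpha}=k_\alpha+o(1). \tag{9}$$
The map $M$ is an automorphism of the unit disc, and applying it to $p,r,\zeta$ preserves (9). The germs $w_0^2p_0$ and $w_0^2r_0$ have orders $e+l$ and $e$. So (9) holds with $\zeta_1=1/\lambda$ and $k_1=0$.

Suppose $\zeta_\alpha\ne0$. Then $\epsilon=p_\alpha/r_\alpha-1$ has order $e$, and $\Phi(w_\alpha)=-1-\epsilon$. By (8), $w_\alpha^2=\varpi^2(1+\epsilon+O(\epsilon^2))$ for one of the roots $\varpi$. Substitution gives (9) with
$$\zeta_{\alpha+1}=M(\varpi^2\zeta_\alpha),\qquad k_{\alpha+1}=k_\alpha+1.$$
In particular $\zeta_2\neq0$, since $\varpi^2\ne-1$.

Suppose $\zeta_\alpha=0$. Then $\alpha\ge3$ and $k_\alpha\ge2$. So $p_\alpha/r_\alpha=k_\alpha/(k_\alpha-1)+o(1)$ has order $0$, and hence so does $w_\alpha$. Thus (9) holds with $\zeta_{\alpha+1}=1/\lambda$ and $k_{\alpha+1}=k_\alpha$.

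The second case never occurs twice in a row, which proves the lemma. ∎

It follows that at most two of the $w_\alpha$ have non-zero order. For solutions on $|\alpha|\le72$ we therefore get
$$6\sum_{|\alpha|\le24}|\operatorname{ord}w_\alpha|\le\sum_{|\alpha|\le72}\operatorname{ord}^+(\Phi(w_\alpha)+1). \tag{10}$$
Indeed, if $l$ is the largest term on the left, the left side is at most $12l$ and the right side is at least $24\cdot l/2$.

Solutions of (7) in non-zero complex numbers satisfy the analogous bound
$$6\sum_{|\alpha|\le24}\big|\log|w_\alpha|\big|\le\sum_{|\alpha|\le72}\log^+\frac1{|\Phi(w_\alpha)+1|}+C. \tag{11}$$
Otherwise the exponential of the difference of the two sums, a semialgebraic function, would be unbounded. By curve selection it would tend to infinity along an arc given by convergent Puiseux series. That contradicts (10).

### A.2. The Nevanlinna characteristic.

Let $Y$ be a relatively compact domain with piecewise analytic boundary in an open Riemann surface. Let $o\in Y$, and let $G$ be the Green function of $Y$. Run Brownian motion $B$ from $o$ up to its exit time $\theta$. For $f$ meromorphic near $\overline Y$ put
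$$T(f)=\mathbb E\int_0^\theta\frac{|f'|^2}{(1+|f|^2)^2}(B_t)\,dt.$$
The integral does not depend on the conformal clock. With $[\cdot,\cdot]$ the chordal distance, the first main theorem (see [2]) states that
$$\mathbb E\log\frac1{[f(B_\theta),a]}+\sum_{f(y)=a}G(o,y)=T(f)+\log\frac1{[f(o),a]}. \tag{12}$$
We use it with $f=w_\alpha$ and with $a$ equal to $0$, $\infty$ or a root $\varpi$. We always have $w_\alpha(o)\in(1/\lambda,\lambda)$, so the last term is bounded.

The constant solutions $\mp m_*$ are saddles of (7) with multipliers $\mu^{\pm1}$. Let $\pi_-$ linearize the local unstable manifold of $-m_*$, and let $\pi_+$ linearize the local stable manifold of $m_*$. Orbits in these manifolds are $\pi_-(\mu^\alpha z)$ and $\pi_+(\mu^{-\alpha}\tilde z)$. Scale both maps so that they are defined near the closed unit disc, are real on the real axis, and have small images.

Let $X_N$ be the Riemann surface obtained by continuing the germs $\mathbf x_\alpha=\pi_-(\mu^\alpha z)$, $\alpha\le0$, over the disc $|z|<\mu^N$. Its base point is the initial germ at $z=0$. The shift of indices gives a proper map $X_N\to X_{N-1}$ of degree $1$ or $2$. So $X_N$ is a finite branched cover of the disc. Let $\chi(N)$ be $T(w_0)$ computed on $X_N$.

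**Lemma A.2.** $\chi(N)\to\infty$.

*Proof.* If all the degrees are $1$, then $w_0$ is a non-constant meromorphic function on $\mathbb C$, and the claim follows. Otherwise the degree is $2$ for all large $N$, because a loop that exchanges the two roots remains available as $N$ grows.

The function $\Phi(w_0)$ has a zero or a pole on some $X_N$. If it had none, continuation along the real axis would give, by induction on $\alpha$, a positive solution on all of $\mathbb Z$ for every real $z$. For small $z$ of one sign this solution has $U_0<-m_*$, contrary to Lemma 2.1.

For large $N$ both roots occur over each point of $X_{N-1}$, and $\Phi(0)=0$, $\Phi(\infty)=\infty$. So $w_0$ itself has a zero or a pole on some $X_{N_0}$.

Green functions increase with the domain and push forward under proper maps. Hence, for $0\le k\le N-N_0$, the zeros and poles of $w_{-k}$ on $X_N$ have total Green weight at least $c$.

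For $\alpha\le-N$ the function $\Phi(w_\alpha)+1$ has no zeros on $X_N$. So only the forward alternative of Lemma A.1 can occur. At every point of $X_N$ we thus have
$$\sum_{k\ge2}|\operatorname{ord}w_{-k}|\le2\sum_{\alpha=-1,0}\operatorname{ord}^+(\Phi(w_\alpha)+1).$$
Sum with Green weights and use (12), noting that $T(w_{-1})=\chi(N-1)\le\chi(N)$. This gives $c(N-N_0-1)\le8\chi(N)+C$. ∎

### A.3. A curve of walls has bounded characteristic.

Suppose some wall is not isolated. After a shift, it has $\mathbf x_\alpha=\pi_-(\mu^\alpha z_0)$ for $\alpha\le0$, with $z_0$ small. By the identity theorem, for every complex $z$ near $z_0$ the orbit with parameter $z$ enters the local stable manifold of $m_*$. Its parameter $\tilde z$ there is a locally biholomorphic function of $z$.

For large $N$ consider the tuples $(z,\tilde z,(\mathbf x_\alpha)_{|\alpha|\le N})$, with $|z|,|\tilde z|<\mu^N$ and messages in $\mathbb P^1$, that satisfy (7) with denominators cleared and
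$$\mathbf x_{-N}=\pi_-(\mu^{-N}z),\qquad\mathbf x_N=\pi_+(\mu^{-N}\tilde z).$$
They form an analytic set, proper over the bidisc. Near the given wall this set is the smooth curve just described. Let $Y_N$ be the normalization of the irreducible component containing that curve, with the wall as base point.

Define $\mathbf x_\alpha$ for $|\alpha|>N$ through $\pi_\pm$. This identifies $Y_N$ with a relatively compact component of $\{|z|,|\tilde z|<\mu^N\}$ in $Y_{N+1}$.

On $Y_N$, let $\Sigma$ be the supremum of $\sum T(w_\alpha)$ over all blocks of $49$ consecutive indices. It is finite, because the $w_\alpha$ with $|\alpha|\ge N$ are uniformly bounded. Integrate (11) against the exit distribution, sum (10) with Green weights, and add the two. By (12),
$$6\sum_{|\alpha-\alpha_0|\le24}T(w_\alpha)\le\sum_{|\alpha-\alpha_0|\le72}T(w_\alpha)+C\le3\Sigma+C$$
for every $\alpha_0$. Thus $\Sigma\le C$, and
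$$T(w_\alpha)\le C\quad\text{on }Y_N,\text{ uniformly in }\alpha\text{ and }N. \tag{13}$$

### A.4. The contradiction.

Brownian motion on $Y=\bigcup Y_N$ leaves every $Y_N$. So along its path $z$ or $\tilde z$ is unbounded. The symmetry $S$ exchanges their roles. We may therefore assume that the event $\mathcal E$ that $z$ is unbounded has positive probability.

Use $z$ as the clock. The motion on $Y$ is then the lift of a planar Brownian motion $B$ started at $z_0$, and on $\mathcal E$ the lift exists for all time. Along the lift, $w_{-k}$ is the continuation of the $w$-coordinate of $\pi_-$ along the path $\mu^{-k}B$.

Let $I_{k,N}$ be the integral in the definition of $T$ for this continuation, taken between the first visits of $\mu^{-k}B$ to the circles of radii $1/2$ and $\mu^N$. It is defined almost surely, whether or not $\mathcal E$ occurs. By (13) and monotone convergence,
$$\mathbb E[1_{\mathcal E}I_{k,N}]\le C.$$

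Fix $N$ and a time $t$, and condition on $B|_{[0,t]}$. As $k\to\infty$, the point where $\mu^{-k}B$ first meets the circle of radius $1/2$ becomes uniform in total variation. So $I_{k,N}$ is asymptotically independent of $B|_{[0,t]}$. Its limiting law is the one obtained from a motion started at $0$, whose mean is $\chi(N)-O(1)$.

Approximate $\mathcal E$ by events determined in finite time, and truncate $I_{k,N}$. We obtain
$$\mathbb P(\mathcal E)\,\big(\chi(N)-O(1)\big)\le C\qquad\text{for all }N.$$
This contradicts Lemma A.2. ∎

## Appendix B. Proofs of the lemmas on layers

### B.1. Proof of Lemma 2.4.

Take $\sigma=1$ and put $v=m_*-u$. Shift the heights so that $v$ is uniformly small and there is no pin in $\alpha\ge0$. For $\alpha\ge1$ the stationary equation is
$$v_{\alpha+1}+v_{\alpha-1}-(P+P^{-1})v_\alpha=\mathcal R_\alpha(v),$$
where $\mathcal R_\alpha$ is a power series in five neighboring values with no terms of degree below $2$.

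We have $\sinh^2(\kappa/2)=c_1/c_0-1+\sin^2(k/2)$. The square root of the right side is strictly subadditive in $k$, and $\operatorname{arsinh}$ is increasing and subadditive on $[0,\infty)$. By compactness,
$$\operatorname{Re}\big(\kappa(k+k')-\kappa(k)-\kappa(k')\big)\le-\delta$$
on a complex neighborhood of the real two-torus.

The bilinear map $(f,f')\mapsto P^{-\alpha}(P^\alpha f\cdot P^\alpha f')$ has multiplier $e^{\alpha(\kappa(k+k')-\kappa(k)-\kappa(k'))}$. Its kernel therefore decays exponentially, with prefactor $Ce^{-\delta\alpha}$. So it maps $\ell^\infty\times\mathcal X$ to $\mathcal X$ with norm at most $Ce^{-\delta\alpha}$, where $\mathcal X$ is any of $\ell^\infty$, $\ell^1$ and $\ell^1_\delta$, after decreasing $\delta$.

Write $v_\alpha=P^\alpha b_\alpha$ and $n_\alpha(b)=P^{-\alpha}\mathcal R_\alpha(v)$. Apply the bilinear bound to each monomial. For small $\|b\|=\sup_\alpha\|b_\alpha\|_\infty$, the map $n_\alpha$ is analytic and bounded by $Ce^{-\delta\alpha}\|b\|^2$. Its derivative, acting on $\mathcal X$-valued sequences, is bounded by $Ce^{-\delta\alpha}\|b\|$.

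The equation becomes $P(b_{\alpha+1}-b_\alpha)-P^{-1}(b_\alpha-b_{\alpha-1})=n_\alpha(b)$. It is solved by the fixed point of the contraction
$$b_\alpha=v_0-\sum_{l=1}^\alpha\sum_{i\ge0}P^{2i+1}n_{l+i}(b).$$
By uniqueness in Lemma 2.2(a), applied on a half-plane, this solution is the given $v$.

Thus $b_\alpha$ converges at rate $e^{-\delta\alpha}$ to an analytic function of $v_0$. The derivatives with respect to $v_0$ converge at the same rate as operators on each $\mathcal X$. The derivative of the limit is within $1/2$ of the identity.

Taking $\mathcal X=\ell^1$ gives the sign of $\sum_x\partial_ta^+$, since $\partial_tv_0<0$. Taking constant rows gives strict monotonicity for profiles. Undoing the shift applies a power of $P^{-1}$, which preserves all these conclusions. ∎

### B.2. Proof of Lemma 2.5.

Between heights $jL$ and $(j+1)L$, the two adjacent layers differ from $\ell_j$ by $O(\mu^{jL-\alpha})$ and $O(\mu^{\alpha-(j+1)L})$. The product of these two tails is $O(\mu^{-L})$, and so are all the other tails. Hence $R(\bar u)=O(\mu^{-L})$ off the pins. By locality, $\bar u$ is uniformly coercive off the pins. Lemma 2.2(a) now gives $u$.

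To prove (3), put the $j$-th layer at height $0$. Let $\psi=\partial_tu^j$, $d=u-u^j$, $\mathcal H=\mathcal H_{u^j}$ and $l=\lfloor L/2\rfloor$. In the band $|\alpha|\le l$,
$$\|\psi_\alpha\|_1\le C\mu^{-|\alpha|},\qquad\|d_\alpha\|_\infty\le C\mu^{|\alpha|-L}.$$
Multiply $R(u)-R(u^j)=\mathcal Hd+O(d^2)$ by $\psi$ and sum over the band. The left side gives the difference of the residuals at the pin, where $\psi=1$. The quadratic term contributes $O(\mu^{-3L/2})$.

Since $\mathcal H\psi$ is supported at the pin, where $d=0$, summation by parts leaves only boundary terms. The upper one is
$$-c_0\big(\langle\psi_l,d_{l+1}\rangle-\langle\psi_{l+1},d_l\rangle\big)+O(\mu^{-3L/2}).$$
At these heights Lemma 2.4 gives
$$\psi_\alpha\approx-\sigma P^\alpha\partial_ta^+(u^j),\qquad d_\alpha\approx-\sigma P^{L-\alpha}a^-(u^{j+1}),$$
with errors $O(\mu^{-L/2}e^{-\delta L})$ in $\ell^1$ and $\ell^\infty$, respectively. Since $c_0(P^{-1}-P)P^L=\beta\mu^{-L}Q_L$, this is the first term of (3). The lower boundary gives the second term.

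For (4), first note that
$$E_1(u)-E_1(\bar u)=\langle R(\bar u),u-\bar u\rangle+O(L\mu^{-2L})=o(\mu^{-L}).$$
Cut the line at the midpoints between layers, sharing the on-site terms there equally. In the band of $u^j$, the contribution to $E_1(\bar u)-\sum_iE_1(u^i)$ is the first variation of the energy at $u^j$ in the direction $\bar u-u^j$, up to $O(L\mu^{-3L/2})$.

Sum this variation by parts. The pin contributes $o(\mu^{-L})$. Each of the two sides of the $j$-th midpoint contributes
$$c_0(\cosh\kappa(0)-\mu)\,\mu^{-L}a^+(u^j)a^-(u^{j+1})+o(\mu^{-L}).$$
Since $c_0(\cosh\kappa(0)-\mu)=-\beta/2$, this proves (4). ∎

## Appendix C. Proof of Lemma 4.4

The function $\kappa$ is even and has a unique, non-degenerate minimum on $[-\pi,\pi]$ at $0$. Let $\varphi$ be the centered Gaussian density of variance $\kappa''(0)$. For $i\ge2$, Laplace's method gives
$$G_L^{(i)}(y)=L^{-(i-1)/2}\big(\varphi^{(i-2)}(y/\sqrt L)+O(1/L)\big), \tag{14}$$
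uniformly in real $y$.

Define $\xi>0$ by $\int_0^\xi\varphi=\tau$. If $\tau$ is close to $1/2$, then $\xi$ lies beyond all zeros of $\varphi^{(j-2)}$. Thus $b:=\varphi^{(j-2)}(\xi)/j!$ is non-zero.

Expand $G_L$ about $s-s'$ in the definition of $D^\pm$. The first central moments vanish, and those of order below $j$ are constant. By (14),
$$D^\pm(s,s')=\Gamma_L^\pm(s-s')+\frac{G_L^{(j)}(s-s')}{j!}\big[\nu_j^\pm(s)+(-1)^j\nu_j^\pm(s')\big]+O(L^{-j/2}),$$
where $\Gamma_L^\pm=G_L+\sum_{i=2}^jc_i^\pm G_L^{(i)}$ with constants $c_i^\pm$.

Since $G_L'(0)=0$, formula (14) also shows that $\Gamma_L^\pm(y)-\tau y$ has a critical point
$$y_L^\pm=\xi\sqrt L+O(L^{-1/2}).$$
At bounded distance from this point, its second derivative is $(\varphi(\xi)+o(1))L^{-1/2}$.

The sequence $\xi\sqrt L$ is dense modulo $1$. Given $\omega$, restrict $L$ to a subsequence along which $\xi\sqrt L\to\omega$ modulo $1$. Substitute
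$$s_+=s-y_L^+-\eta_+,\qquad s_-=s+y_L^-+\eta_-.$$
Uniformly in $s$ and in bounded $\eta_\pm$,
$$\begin{aligned}L^{(j-1)/2}F_L={}&\text{const}_L+\Lambda_L(1+o(1))(\eta_+^2+\eta_-^2)+b\big[\nu_j^+(s)+(-1)^j\nu_j^-(s)\big]\\&+b\big[(-1)^j\nu_j^+(s-\omega-\eta_+)+\nu_j^-(s+\omega+\eta_-)\big]+o(1),\end{aligned}$$
where $\Lambda_L=\frac12\varphi(\xi)L^{j/2-1}$.

Restrict to $|\eta_\pm|\le C$, with $C$ so large that the quadratic term on the boundary exceeds the oscillation of the periodic terms by at least $1$. Apart from $\text{const}_L$, the minimum over $\eta_\pm$ converges uniformly in $s$ to a function
$$\mathcal V_\omega(s)=N_0(s)+N_+(s-\omega)+N_-(s+\omega),$$
where $N_0,N_\pm$ are continuous, periodic and independent of $\omega$.

If $j\ge3$, then $N_\pm$ is a non-zero multiple of $\nu_j^\pm$. If $j=2$, then
$$N_\pm(y)=b\min_\eta\big(\eta^2+\nu_2^\pm(y+\eta)\big).$$
This attains its least value only at minima of $\nu_2^\pm$, so it is constant only if $\nu_2^\pm$ is. In both cases at least one of $N_+,N_-$ is non-constant.

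For some $l\ne0$, the Fourier coefficient
$$\widehat N_0(l)+e^{-2\pi il\omega}\widehat N_+(l)+e^{2\pi il\omega}\widehat N_-(l)$$
is therefore not identically zero in $\omega$. Choose $\omega$ so that $\mathcal V_\omega$ is non-constant, and let $s^*$ be a point where it is largest.

Consider the box $s\in[s^*,s^*+1]$, $|\eta_\pm|\le C$. The minimum of $F_L$ over its boundary exceeds the minimum over the whole box by at least $c'L^{-(j-1)/2}$. The box has bounded diameter. So for small $c>0$ the function
$$F_L-cL^{-(j-1)/2}(s_-+s+s_+)$$
still has an interior minimum. At that point each partial derivative of $F_L$ equals $cL^{-(j-1)/2}$. ∎
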